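\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Serving Content with Unknown Demand:\\ Instance Optimality and the Price of Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study content placement in the high-dimensional regime of Moharir, Ghaderi, Sanghavi and Shakkottai: $n$ servers face $O(n)$ Poisson requests for $\alpha n$ content types ($\alpha>1$) over a bounded horizon, so most popularities cannot be estimated. The load is below one, service times are exponential, and the content of an idle server can be replaced for free. Our benchmark is the best policy that knows all the popularity trajectories, past and future, and lacks only their assignment to the contents.

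We give a simple polynomial-time policy whose expected number of deferred requests is at most $1+o(1)$ times that of the benchmark, on every demand whose total variation per server is at most a given $V=n^{o(1)}$. No popularity law is assumed. We then determine exactly when such a guarantee exists. For demands with variation at most $V\ge1$ and rates at most $L\ge1$, it exists if and only if $V\min\{V,L\}^d=o(n)$ for every fixed $d$. Finally, when all rates lie between two positive constants and $n^\varepsilon\le V\le n$, the minimax excess number of deferrals is $\Theta(n^{3/4}V^{1/4})$. The policies behind the last two results are not computationally efficient.
\end{abstract}

\section{Introduction}

A large content delivery system sees most of its catalog only a few times before tastes move on. It must still decide, at every moment, which contents to keep on its free servers.

Moharir, Ghaderi, Sanghavi and Shakkottai \cite{MGSS} modeled this situation by a loss system in which the numbers of servers, content types and requests are all of order $n$. A request is \emph{deferred} if no idle server holds its content. Consider Zipf popularity with exponent $\beta>1$ and a bounded horizon. They showed that policies which first learn and then fix a placement defer $\Omega(n^{1/(2-1/\beta)})$ requests, while a recency-based policy, MYOPIC, defers $O(n^{1/\beta})$. For GENIE, the optimal policy when the popularity of every content is known, they proved a lower bound of $\Omega(n^{2-\beta})$. They observed that the gap between MYOPIC and GENIE bounds the cost of unknown demand from above.

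These comparisons do not say what the best policy for unknown demand is. Nor do they cover flatter popularity laws, under which the requested contents no longer fit on the idle servers. In that case the right choice depends on how demand evolves. An old request is good evidence if popularity is stable, useless if it is volatile, and evidence against a content if contents go out of fashion. One might therefore expect each demand process to need its own policy.

We show that one policy is asymptotically the best for a very wide class of demand processes simultaneously, and we find how wide that class can be. The reason is that, although the rate of a single content cannot be learned, the total rate of all contents that share a request history can be. This turns out to be all that any policy can use.

\subsection{Contributions}

\textbf{Modeling Contribution:} We allow arbitrary time-varying popularities. We compare with a policy that is told the whole collection of popularity trajectories, but not which content follows which. This adapts the permutation oracle of compound decision theory \cite{Rob51,OS15} to a dynamic loss system. A policy that matches this benchmark cannot be improved by a constant factor, on any instance, by any policy that ignores the names of the contents.

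\textbf{Analytical Contributions:} All results concern a bounded horizon, load below one, exponential service, and free replacement on idle servers. Let $V$ bound the total variation of the request rates per server, and let $L$ bound the rates.
\begin{itemize}
\item[-] A simple policy, POOL, is within a factor $1+o(1)$ of the benchmark when $V=n^{o(1)}$, however skewed the popularities are (Theorem~\ref{thm:pool}). This covers both change models of \cite{MGSS} for every $\beta>0$ (Corollary~\ref{cor:zipf}).
\item[-] For $V,L\ge1$, a factor $1+o(1)$ is attainable if and only if $V\min\{V,L\}^d=o(n)$ for every fixed $d$ (Theorem~\ref{thm:iff}). With no bound on the rates, the range covered by POOL is thus the best possible.
\item[-] For rates between two positive constants and $n^\varepsilon\le V\le n$, the minimax excess over the benchmark is $\Theta(n^{3/4}V^{1/4})$, with no logarithmic gap (Theorem~\ref{thm:rate}).
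\end{itemize}
The upper bounds in the last two items use very large collections of experts, and we make no efficiency claim for them.

\subsection{Organization and Basic Notations}

Section~\ref{sec:model} gives the model, Section~\ref{sec:results} the results, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:related} discusses earlier work.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\alpha,\bar\lambda,T$ and on parameters declared to be fixed. We take $n$ sufficiently large throughout. We write $y^+=\max\{y,0\}$, $y^-=(-y)^+$, and $z(A)=\sum_{j\in A}z_j$. The total variation of a function is $\TV$, relative entropy is $\KL$, and logarithms are natural.

\section{Setting and Model}\label{sec:model}

\subsection{Server and Storage Model}

There are $n$ servers and $m=\alpha n$ contents. Each server holds one content and serves one request at a time. All servers are idle at time $0$, and the horizon is $[0,T]$. The constants $\alpha>1$ and $T>0$ are fixed.

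Let $k(t)$ be the number of idle servers just before time $t$. As for GENIE in \cite{MGSS}, their contents may be replaced at any time. A \emph{policy} therefore chooses a set $S(t)$ of at most $k(t)$ contents, using the events before $t$ and its own random bits.

\subsection{Service Model}

A request for content $j$ at time $t$ is served if $j\in S(t)$ and is deferred otherwise. The policy observes it in both cases. Service is non-preemptive, with independent exponential durations of mean one. The cost is the number $D$ of deferrals in $[0,T]$.

\subsection{Content Request Model}

\begin{assumption}\label{ass}
Fix $\bar\lambda\in(0,1)$. A \emph{demand} is a list $\lambda=(\lambda_1,\dots,\lambda_m)$ of nonnegative functions of bounded variation on $[0,T]$, with $\sum_i\lambda_i(t)\le\bar\lambda n$ for all $t$. A hidden permutation $\sigma$ is drawn uniformly. Given $\sigma$, the contents are requested according to independent Poisson processes, and content $j$ has rate $x_j(t)=\lambda_{\sigma(j)}(t)$.
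\end{assumption}

The benchmark is
\[
\OPT(\lambda)=\inf_\pi\E_\lambda D^\pi ,
\]
where the policy $\pi$ may depend on $\lambda$. A policy that treats the names of the contents symmetrically has the same expected cost for every $\sigma$. Hence $\OPT(\lambda)$ bounds its cost from below under every fixed assignment.

\subsection{Time Scales of Change in Arrival Process}

We measure change by
\[
V(\lambda)=\frac1n\sum_{i=1}^m\TV(\lambda_i).
\]
Let $\mathcal D(V,L)$ be the class of demands with $V(\lambda)\le V$ and all rates at most $L$. Both bounds may depend on $n$. A sequence of policies is \emph{instance-optimal} on a sequence of classes if $\E_\lambda D\le(1+o(1))\OPT(\lambda)$ uniformly over the class.

The two models of \cite{MGSS} have Zipf rates, proportional to $i^{-\beta}$ and summing to $\bar\lambda n$. In the \textbf{Block Change Model}, the ranks are permuted at the end of each block. We take these permutations to be fixed in advance. In the \textbf{Continuous Change Model}, each content swaps rates with a uniformly chosen other content at a constant rate $\nu$. In both models, $\lambda_i$ is the trajectory of the content with initial rank $i$.

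\section{Main Results and Discussion}\label{sec:results}

\subsection{An Instance-Optimal Storage Policy}

POOL has one integer parameter $r$. It divides the horizon into $B=\lceil n^{1/(2r+2)}\rceil$ slots $I_b=[bw,(b+1)w)$, where $w=T/B$ and $0\le b<B$. It maintains a list of the contents and stores the first $k(t)$ of them. Figure~\ref{fig:pool} gives the definition. Ties are broken at random.

\begin{figure}[h]
\hrule\vspace{0.08in}
\begin{algorithmic}[1]
\STATE In slot $0$, the \emph{pooled list} is in random order.
\STATE At the start of slot $b\ge1$, let the \emph{signature} of a content be its vector of request counts in slots $0,\dots,b-2$.
\STATE Put first the contents requested in slot $b-1$ and those whose signature sums to more than $r$.
\STATE For each signature $h$ with sum at most $r$, let $Y_h$ and $n_h$ be the numbers of contents with signature $h$ that were, and were not, requested in slot $b-1$. Give each of the latter the score $Y_h/(wn_h)$. Append these contents in decreasing order of score.
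\STATE During the slot, move each requested content to the front.
\STATE Until $n/\sqrt r$ distinct contents have been requested, store requested contents first and fill the remaining idle servers with distinct other contents. Afterwards, store the first $k(t)$ contents of the pooled list.
\end{algorithmic}
\vspace{0.08in}\hrule
\caption{POOL -- \sl A content is scored by the recent demand for the other contents that have the same history.}
\label{fig:pool}
\end{figure}

The score is a ratio of the kind used by Good \cite{Good} and Robbins \cite{Rob56}, taken across time. The policy needs one sort per slot and one move-to-front operation per request.

\begin{theorem}\label{thm:pool}
Under Assumption~\ref{ass}, there are constants $r_0,n_0,C$ such that the following holds. If $n\ge n_0$ and $r_0\le r\le\sqrt{\log n}$, then every demand with $V(\lambda)\le n^{1/(4r)}$ satisfies
\[
\E_\lambda D^{\mathrm{POOL}}\le\Big(1+\frac C{\sqrt r}\Big)\OPT(\lambda).
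\]
\end{theorem}

Given any bound $V=n^{o(1)}$, letting $r$ grow slowly enough makes POOL instance-optimal. The guarantee is multiplicative, so it remains informative when only a vanishing fraction of the requests is deferred.

\begin{corollary}\label{cor:zipf}
Take $r=\lfloor\sqrt{\log n}\rfloor$. Consider Zipf popularity with any $\beta>0$ and a uniformly random initial ranking, under the Block Change Model with boundedly many blocks or under the Continuous Change Model. The expected cost of POOL is at most $1+o(1)$ times that of any policy, including one that knows $\beta$, $\nu$ and the change times.
\end{corollary}

\begin{remark}
Lemma~\ref{lem:opt} shows that $\OPT(\lambda)$ is at least a constant times the expected number of distinct contents requested. For constant Zipf rates with $\beta>1$, this is $\Omega(n^{1/\beta})$. So no policy that is ignorant of the ranking improves on the order attained by MYOPIC. However, MYOPIC is not instance-optimal, even for $V=1$ (Remark~\ref{rem:myopic}).
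\end{remark}

\subsection{The Limits of Instance Optimality}

\begin{theorem}\label{thm:iff}
Under Assumption~\ref{ass}, let $V=V_n\ge1$ and $L=L_n\ge1$. An instance-optimal sequence of policies on $\mathcal D(V,L)$ exists if and only if
\begin{equation}\label{eq:crit}
V\min\{V,L\}^d=o(n)\quad\text{for every fixed integer }d\ge0 .
\end{equation}
If \eqref{eq:crit} fails, there is $c>0$, depending also on the two sequences, such that for infinitely many $n$ every policy has $\E_\lambda D\ge\OPT(\lambda)+cn$ for some $\lambda\in\mathcal D(V,L)$.
\end{theorem}

With no bound on the rates ($L=n$), the condition is $V=n^{o(1)}$, which is the range of POOL. With $L=O(1)$, it is $V=o(n)$. Thus all popularities may be redrawn almost as often as requests reach the \emph{whole system}, although each content is requested only $O(1)$ times on average.

\subsection{The Price of Change}

\begin{theorem}\label{thm:rate}
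Under Assumption~\ref{ass}, fix $0<\ell<L\le\bar\lambda/\alpha$ and $\varepsilon\in(0,1)$. Define
\[
\mathcal R(n,V)=\inf_\pi\sup_\lambda\big(\E_\lambda D^\pi-\OPT(\lambda)\big),
\]
where the supremum is over demands with rates in $[\ell,L]$ and $V(\lambda)\le V$. Then
\[
c\,n^{3/4}V^{1/4}\le\mathcal R(n,V)\le C\,n^{3/4}V^{1/4}\qquad\text{for }n^\varepsilon\le V\le n .
\]
The upper bound holds for all $1\le V\le n$.
\end{theorem}

The exponent has the following explanation. Suppose that the contents fall into $H$ hidden classes with unrelated rates. A history of $O(1)$ requests shifts the conditional rate of a content by about $H^{-1/2}$, and the benchmark exploits this shift. A learner needs about $H^2$ requests to find its direction, and has only $n/V$ requests between changes. The worst case is $H\approx\sqrt{n/V}$, where the loss is $n/\sqrt H$. The upper bound says that no demand in the class is harder than this.

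\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Reduction to a Ranking Problem}

Until Lemma~\ref{lem:opt}, we allow the rates $x_j$ to be any random functions with $\sum_jx_j(t)\le\bar\lambda n$, given which the requests are independent Poisson processes. Let
\[
\mu_j(t)=\E[x_j(t)\mid\text{requests before }t]
\]
be the stochastic intensity of content $j$. The expected sum of a predictable quantity over the requests for $j$ equals its expected integral against $\mu_j(t)\,dt$ \cite{Bre}. Conditioning also on service clocks and random bits does not change $\mu$. We often omit the argument $t$.

Let $M(k)$ be the sum of the $k$ largest $\mu_j$. The \emph{gap} and the \emph{loss} of a policy are
\[
g(t)=M(k(t))-\mu(S(t))\ge0,\qquad R=\E\int_0^Tg(t)\,dt .
\]
A policy is \emph{greedy} if its gap is zero. We use three elementary facts.

First, the number of busy servers is dominated by that of an infinite-server system, which is Poisson with mean at most $\bar\lambda n$ given the rates (cf.\ \cite{MGSS}). With $c_0=(1-\bar\lambda)/2$, every policy thus satisfies
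\begin{equation}\label{eq:idle}
\PP(k(t)<c_0n)\le e^{-cn}.
\end{equation}

Second,
\begin{equation}\label{eq:pairs}
g(t)\ge\frac1m\sum_{j\in S(t)}\sum_{j'\notin S(t)}(\mu_{j'}-\mu_j)^+ .
\end{equation}
Indeed, these pairs split into at most $m$ matchings, and the profitable swaps in one matching can be made together.

Third, suppose that the intensities are computed with extra side information about the request process, while the policy is unchanged. The loss can only increase. This follows from Jensen's inequality, because $M(k)$ is convex in $\mu$ and $\mu(S)$ is linear.

The next lemma accounts for the dependence of $k(t)$ on earlier decisions.

\begin{lemma}\label{lem:transfer}
Let the policy $\pi$ have loss $R$.
\begin{itemize}
\item[(a)] For every policy $\pi'$, $\E D^\pi\le\E D^{\pi'}+R+C\sqrt n$.
\item[(b)] If $\pi'$ is greedy, then $\E D^\pi\ge\E D^{\pi'}+cR-C\sqrt n$.
\end{itemize}
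\end{lemma}

\begin{IEEEproof}
Run both policies on the same requests, and use primes for $\pi'$. Couple the departures through $n$ unit-rate Poisson clocks. When clock $i$ rings, each system with at least $i$ busy servers releases a uniformly chosen one.

Let $X=k-k'$. Requests raise $X$ by one at rate $a=\mu(S'\setminus S)$ and lower it by one at rate $b=\mu(S\setminus S')\le n$. Departures move it one step toward zero at rate $|X|$. Therefore
\begin{equation}\label{eq:diff}
\Delta:=\E D-\E D'=\E\int_0^T(a-b)\,dt=\E X(T)+\E\int_0^TX\,dt .
\end{equation}
If $X\ge0$, then $a-b=\mu(S')-\mu(S)\le g$.

Put $z=\lceil\sqrt n\rceil$ and $\phi(y)=\min\{y^+/z,1\}$. Let $\Phi(y)=\sum_{0\le i<y}\phi(i)$. Then $y^+-z\le\Phi(y)\le y^+\phi(y-1)$. The drift of $\Phi(X)$ is
\[
(a-b)\phi(X)+b\big(\phi(X)-\phi(X-1)\big)-X^+\phi(X-1)\le g+\frac nz-\Phi(X).
\]
Integration gives
\begin{equation}\label{eq:plus}
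\E X^+(T)+\E\int_0^TX^+dt\le R+C\sqrt n .
\end{equation}
Together with \eqref{eq:diff}, this proves (a).

Now let $\pi'$ be greedy. With the roles exchanged, \eqref{eq:plus} gives $\E X^-(T)+\E\int X^-\le C\sqrt n$. By \eqref{eq:diff}, $\E\int X^+\le\Delta+C\sqrt n$. We also have $a-b=g+M(k')-M(k)$. If $k'\ge c_0n$, every intensity outside the largest $k'$ is at most $1/c_0$, so $a-b\ge g-X^+/c_0$. Using \eqref{eq:idle}, we obtain $\Delta\ge R-\Delta/c_0-C\sqrt n$. This proves (b).
\end{IEEEproof}

We now return to Assumption~\ref{ass}. Let $K(t)$ be the number of distinct contents requested before $t$, and let $\kappa=\E K(T)$. By symmetry, all contents not yet requested have a common intensity $u(t)$. First requests therefore arrive at rate $(m-K)u$.

\begin{lemma}\label{lem:opt}
$\OPT(\lambda)\ge c\kappa$.
\end{lemma}

\begin{IEEEproof}
Any policy defers first requests at rate at least $(m-K-n)u$. While $K\le(\alpha-1)n/2$, this is at least a fraction $(\alpha-1)/(2\alpha)$ of their arrival rate. So $\E D\ge c\,\E\min\{K(T),(\alpha-1)n/2\}$. Finally, $K(T)\le\alpha n$.
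\end{IEEEproof}

A \emph{rule} produces a list of the contents at each time, from past requests, past idle counts and its own random bits. Its loss is computed with $S(t)$ equal to the first $k(t)$ contents of its list. A bound on the loss of a rule is understood to hold whichever policy generates $k(t)$. The next lemma turns such an additive bound into a multiplicative guarantee.

\begin{lemma}\label{lem:mult}
Let $n^{-1/4}\le\eta\le c_0$, and let a rule have loss at most $C_1\eta^2n$ on $\lambda$. Consider the policy that lists requested contents ahead of all others until $\eta n$ distinct contents have been requested, and then follows the rule. It satisfies
\[
\E D\le\big(1+C(1+C_1)\eta\big)\OPT(\lambda).
\]
\end{lemma}

\begin{IEEEproof}
Let $\tau$ be the switching time, capped at $T$. Up to $\tau$ there are at most $\eta n+1$ first requests, and $m-K\ge n/2$. So every nonnegative, nondecreasing, predictable process $F$ satisfies
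\begin{equation}\label{eq:fresh}
\E\int_0^\tau uF\,dt=\E\sum_{\text{first requests at }t\le\tau}\frac{F(t)}{m-K(t)}\le4\eta\,\E F(T).
\end{equation}

\emph{Case I: $\kappa>\eta n/2$.} If $t\le\tau$ and $k(t)\ge c_0n$, all requested contents are stored, so $g\le Ku$. By \eqref{eq:idle} and \eqref{eq:fresh}, the policy has loss at most $4\eta\kappa+C_1\eta^2n+o(1)$. Since $\sqrt n\le\eta^2n\le2\eta\kappa$, Lemmas~\ref{lem:transfer}(a) and~\ref{lem:opt} give the claim.

\emph{Case II: $\kappa\le\eta n/2$.} The variable $K(T)$ is a sum of independent indicators, so the switch occurs with probability at most $e^{-\eta n/6}$. Couple with an arbitrary policy $\pi'$ as in Lemma~\ref{lem:transfer}. The quantity $X^-$ increases only when $\pi'$ defers a request. Hence $k'-k\le D'(t)$, the number of its deferrals before $t$. If $t\le\tau$ and $k\ge c_0n$, then
\[
\mu(S')-\mu(S)\le(k'-k+K)u\le(D'(t)+K)u .
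\]
At all other times, bound the left side by $\sum_j\mu_j=\sum_i\lambda_i(t)$. With $\Lambda_i=\int\lambda_i$, we have $\kappa=\sum_i(1-e^{-\Lambda_i})\ge\sum_i\Lambda_i/(1+nT)$. Therefore
\[
\E D-\E D'\le4\eta(\E D'+\kappa)+(1+nT)\kappa\,(e^{-cn}+e^{-\eta n/6}).
\]
The last term is at most $\eta\kappa$. Take the infimum over $\pi'$ and apply Lemma~\ref{lem:opt}.
\end{IEEEproof}

\begin{remark}\label{rem:myopic}
Let half of the contents have a small constant rate $a$ before $T/2$ and rate zero afterwards, and let the other half do the opposite. With high probability, idle servers always outnumber the requested contents. MYOPIC then keeps all requested contents available \cite[proof of Theorem 3]{MGSS}. After $T/2$ it thus stores $\Omega(n)$ contents of intensity zero, and omits $\Omega(n)$ contents of intensity at least $a/4$. By \eqref{eq:pairs} and Lemma~\ref{lem:transfer}(b), its cost exceeds $\OPT$ by $\Omega(n)$.
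\end{remark}

\subsection{Proof of Theorem~\ref{thm:pool}}

We bound the loss of the pooled list in three steps.
\begin{enumerate}
\item Side information on a few contents makes the remaining contents with a given signature exactly exchangeable.
\item The gap is bounded by the error in estimating the total rate of each signature.
\item That error is small, because there are few signatures and their total rates vary little.
\end{enumerate}

\begin{lemma}\label{lem:pool}
For $n\ge n_0$ and $r_0\le r\le\sqrt{\log n}$, the pooled list has loss at most
\[
C\Big(\frac nr+\frac{r(1+V)n}B+\sqrt{n(B+1)^{r+1}}\Big),\qquad V=V(\lambda).
\]
\end{lemma}

\begin{IEEEproof}
Slot $0$ contributes at most $nw$. Fix $b\ge1$, and let $h$ range over the signatures with sum at most $r$. There are at most $(B+1)^r$ of them. For $s\in I_{b-1}\cup I_b$, let $C_h(s)$ be the set of contents with signature $h$ that are not requested in $[(b-1)w,s)$. At a time $t\in I_b$, the list begins with the contents outside $\bigcup_hC_h(t)$. Let $U(t)$ be their number.

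\emph{Step 1.} Let $f_i$ equal the infimum of $\lambda_i$ on each slot. Split the requests of trajectory $i$ into independent streams of rates $f_i$ and $\lambda_i-f_i$. When content $j$ receives a request from the second stream, \emph{mark} it, and reveal this fact and $\sigma(j)$ as side information. Let $W(t)$ be the set of contents marked before $t$. Then $\E|W(T)|\le wnV$.

From now on, $\mu$ includes this side information. For an unmarked $j\in C_h(t)$, the likelihood of its record given $\sigma(j)=i$ is
\[
e^{-\int_0^t\lambda_i}\prod_{b'\le b-2}f_i(b'w)^{h_{b'}} .
\]
This does not depend on $j$. Hence $\mu_j$ is constant on $C_h(t)\setminus W(t)$.

\emph{Step 2.} Fix $t\in I_b$. Suppose that $k(t)\ge c_0n$, that there are at most $nT$ requests in total, and that there are at most $nw$ in each of $I_{b-1}$ and $I_b$. This fails with probability at most $Ce^{-cnw}$, which contributes $o(1)$ to the loss because $g\le n$. On this event,
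\[
U(t)\le nT/r+2nw\le c_0n/2
\]
if $r_0$ and $n_0$ are large. So at least $c_0n/2$ members of $\bigcup_hC_h$ are stored. Let $\theta$ be the least score among them. All scores together sum to at most $\sum_hY_h/w\le n$, so $\theta\le2/c_0$.

Since $M(k)\le k\theta+\sum_j(\mu_j-\theta)^+$ and $|S|=k$,
\begin{equation}\label{eq:dual}
g\le\sum_{j\in S}(\theta-\mu_j)^++\sum_{j\notin S}(\mu_j-\theta)^+ .
\end{equation}
Each of the first $U$ contents contributes at most $\theta$. Each marked $j\in C_h$ contributes at most $\theta+\mu_j$. Consider the contribution of $C'=C_h\setminus W$, on which $\mu$ is constant.
\begin{itemize}
\item[-] Suppose the common value is below $\theta$. The contribution is zero unless some member is stored, in which case $Y_h/w\ge\theta n_h$. It is then at most $\theta|C'|-\mu(C')\le Y_h/w-\mu(C')$.
\item[-] Suppose the common value is above $\theta$. The contribution is zero unless some member is not stored, in which case $Y_h/w\le\theta n_h$. It is then at most $\mu(C')-\theta|C'|\le\mu(C')-Y_h/w+\theta(n_h-|C'|)$.
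\end{itemize}
The numbers $n_h-|C'|$ sum to at most $U+|W|$. Altogether,
\begin{equation}\label{eq:gap}
g\le C\Big(\frac nr+nw+|W|\Big)+2\sum_h\mu(C_h\cap W)+\sum_h\Big|\mu(C_h)-\frac{Y_h}w\Big| .
\end{equation}

\emph{Step 3.} A content in some $C_h$ has had at most $r$ requests. So each content receives at most $r+1$ requests while it belongs to such a set, and
\[
\E\int\sum_h\mu(C_h\cap W)\,dt\le(r+1)\E|W(T)|\le(r+1)wnV .
\]

In the last term of \eqref{eq:gap}, Jensen's inequality lets us replace $\mu(C_h)$ by $\rho_h(t)=\sum_{j\in C_h(t)}x_j(t)$. Let $\bar\rho_h$ be the average of $\rho_h$ over $I_{b-1}$. Given $\sigma$, the count $Y_h$ has compensator $w\bar\rho_h$, so $\E(Y_h-w\bar\rho_h)^2=\E Y_h$. By Cauchy--Schwarz,
\[
\sum_h\E|Y_h-w\bar\rho_h|\le\sqrt{(B+1)^rnw}.
\]
Over all slots, this error contributes at most $\sqrt{nT(B+1)^{r+1}}$.

It remains to compare $\rho_h(t)$ with $\bar\rho_h$. Let $J_b$ be the set of contents that receive one of their first $r+1$ requests in $I_{b-1}\cup I_b$. For $s\in I_{b-1}$ and $t\in I_b$,
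\[
\sum_h|\rho_h(t)-\rho_h(s)|\le\sum_j\TV(x_j;I_{b-1}\cup I_b)+\sum_{j\in J_b}\sup x_j .
\]
Each content lies in at most $2(r+1)$ of the sets $J_b$, and $\sum_j\sup x_j\le n(1+V)$. Averaging over $s$, integrating over $t$ and summing over $b$ gives at most $Cwr(1+V)n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pool}]
Take $r_0\ge\max\{3,c_0^{-2}\}$. If $V\le n^{1/(4r)}$, then $(1+V)/B\le2n^{-1/(8r)}\le2e^{-r/8}$. Also $(B+1)^{r+1}\le2^{r+1}\sqrt n$. So the bound of Lemma~\ref{lem:pool} is at most $Cn/r$. Apply Lemma~\ref{lem:mult} with $\eta=r^{-1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:zipf}]
Each block change adds at most $2$ to $V(\lambda)$, so Theorem~\ref{thm:pool} applies. In the Continuous Change Model, $\lambda$ is random and independent of $\sigma$. Each swap involves a uniform pair of ranks. Thus $V(\lambda)$ is compound Poisson, with jumps at most $2$ and mean at most $4\nu T$, and $\E e^{V(\lambda)}=O(1)$. It follows that $\PP(V(\lambda)>n^{1/(4r)})=o(1/n)$. Conditioning on $\lambda$ gives $\E D\le(1+o(1))\E\,\OPT(\lambda)+o(1)$. Finally, $\OPT(\lambda)\ge c$ by Lemma~\ref{lem:opt}.
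\end{IEEEproof}

\subsection{Two Tools for the Upper Bounds}

\begin{lemma}\label{lem:experts}
Consider $N\ge2$ rules that use only past requests. There is a rule whose loss is at most $R_*+C\sqrt{n\log N}$. Here $R_*$ is the loss of any one of the given rules, which may be selected and evaluated using side information revealed at time $0$.
\end{lemma}

\begin{IEEEproof}
Say that a rule \emph{misses} a request at time $t$ if the content is not among the first $k(t)$ of its list. At time $0$ and after each request, draw one of the rules with probability proportional to $\exp(-\gamma\cdot\text{its misses so far})$, and follow it until the next request. The draw does not affect the time or content of that request, or the idle count it finds.

Over $s$ rounds with losses in $[0,1]$, the weighted average loss of exponential weights exceeds the least total loss of an expert by at most $\gamma^{-1}\log N+\gamma s/8$, on every loss sequence \cite[Theorem 2.2]{CBL}. Here $\E s\le nT$; take $\gamma=\sqrt{(\log N)/n}$. With the side information included in $\mu$, the difference between the expected misses of two rules equals the difference between their losses.
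\end{IEEEproof}

The \emph{pattern} of a content is its increasing sequence $h$ of request times. Densities of patterns are taken with respect to Lebesgue measure $dh$ on such sequences, with unit mass on the empty one. Thus $\int\prod_{s\in h}f(s)\,dh=e^{\int f}$. For a density $q$, let $\mu_j^q(t)$ be the intensity of content $j$ computed from its own past as if its pattern had density $q$. Listing contents by decreasing $\mu^q_j$ gives a gap of at most $\sum_j|\mu_j-\mu_j^q|$, whatever $k(t)$ is.

\begin{lemma}\label{lem:kl}
Assign densities $p_1,\dots,p_{m'}$ to $m'$ contents by a uniform bijection, and then draw their patterns independently. Let $\Lambda$ be the expected number of requests, and let $\bar p_j$ be the average of a uniformly chosen $j$ of the densities. For a density $q$, put $\Delta=\sum_{j=1}^{m'}\E\,\KL(\bar p_j\|q)$. Then
\[
\E\int_0^T\sum_j|\mu_j-\mu_j^q|\,dt\le2\sqrt{\Lambda\Delta}+\Delta .
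\]
\end{lemma}

\begin{IEEEproof}
Let $P$ be the joint law of the patterns. Given the assigned densities and the patterns of the preceding contents, the next pattern has the average of the unused densities. The chain rule and convexity give $\KL(P\|q^{\otimes m'})\le\Delta$. By the likelihood ratio formula for point processes \cite[Ch.~VI]{Bre},
\[
\KL(P\|q^{\otimes m'})=\E\int\sum_j\Big(\mu_j\log\frac{\mu_j}{\mu_j^q}-\mu_j+\mu_j^q\Big)dt\ge\E\int\sum_j\Big(\sqrt{\mu_j}-\sqrt{\mu_j^q}\Big)^2dt .
\]
Now use $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ and Cauchy--Schwarz.
\end{IEEEproof}

We will also use the following \emph{sampling bound}. If finitely many vectors in a Hilbert space have squared norm at most $A$, then the mean of $j$ of them, drawn uniformly with or without replacement, has expected squared distance at most $A/j$ from their overall mean.

\subsection{Proof of Theorem~\ref{thm:iff}}

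For sufficiency, we show that outside a small set of contents, every demand is well predicted by one of $e^{o(n)}$ densities. For necessity, we let the early requests of a content spell out an address that only the benchmark can use.

\begin{IEEEproof}[Proof of sufficiency]
Along those $n$ with $V\le L$, condition \eqref{eq:crit} says that $V=n^{o(1)}$, and Theorem~\ref{thm:pool} applies. So assume that $VL^d=o(n)$ for every $d$. Fix a large integer $r$. The constants below do not depend on $r$.

Use $B=\lceil rV\rceil$ equal slots. Let $f_i$ be the infimum of $\lambda_i$ on each slot, rounded down to a multiple of $1/r$. These functions lie in a known family $\mathcal F$ of at most $(rL+1)^B$ step functions, and $\sum_i\int(\lambda_i-f_i)\le Cn/r$. Split each request stream into streams of rates $f_i$ and $\lambda_i-f_i$.

Let $W$ be the set of contents that, during $[0,T]$, receive a request from the second stream or more than $r$ requests. Its size is a sum of independent indicators with mean at most $Cn/r$. So $|W|\le C_2n/r$, for a constant $C_2$, except with probability $e^{-cn/r}$.

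Reveal $W$ and the restriction of $\sigma$ to $W$ at time $0$. The other contents are then independent of those in $W$. They follow the model of Lemma~\ref{lem:kl}, with densities
\[
p_f(h)=\frac{\prod_{s\in h}f(s)}{\sum_{l\le r}(\int f)^l/l!}\le L^r
\]
for $f=f_i$, on the space of patterns with at most $r$ points. That space has measure at most $e^T$. Let $p_0\ge e^{-T}$ be its uniform density.

Put $H=\lceil r^2L^r\rceil$. By the sampling bound in $L^2(dh)$, some average $\hat p$ of $H$ densities $p_f$, $f\in\mathcal F$, is within squared distance $L^r/H$ of $\bar p_{m'}$. Set $q=(1-1/r)\hat p+p_0/r$. Then
\[
\int\frac{(\hat p-q)^2}q\le\frac1{r^2}\int\frac{\hat p^2+p_0^2}q\le\frac2r .
\]
Since $\KL(p\|q)\le\int(p-q)^2/q$ and $q\ge e^{-T}/r$, we get
\[
\E\,\KL(\bar p_j\|q)\le CrL^r\Big(\frac1j+\frac1H\Big)+\frac4r .
\]
Hence $\Delta\le C(rL^r\log n+n/r)\le Cn/r$ for large $n$.

Consider the rule that lists $W$ first and the other contents by decreasing $\mu^q$. If $k\ge c_0n$ and $|W|\le C_2n/r$, its gap is at most
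\[
\sum_{j\notin W}|\mu_j-\mu_j^q|+\frac{|W|}k\sum_j\mu_j ,
\]
because the smallest $|W|$ of any $k$ intensities carry at most a fraction $|W|/k$ of their sum. The remaining cases contribute at most the expected number of requests that arrive in those cases. This is $o(1)$ by \eqref{eq:idle} and Cauchy--Schwarz. By Lemma~\ref{lem:kl}, the loss is at most $Cn/\sqrt r$.

Apply Lemma~\ref{lem:experts} to the rules given by all possible pairs $(W,q)$ with $|W|\le C_2n/r$. Set $\mu^q=0$ on histories with more than $r$ points, and select an arbitrary rule when the true $W$ is too large. Then
\[
\log N\le Cn\frac{\log r}r+HB\log(rL+1)=Cn\frac{\log r}r+o(n).
\]
For each fixed $r$ and all large $n$, we obtain one rule with loss at most $Cn\sqrt{(\log r)/r}$ on all of $\mathcal D(V,L)$. Letting $r$ grow slowly makes the loss $o(n)$. Lemma~\ref{lem:mult} completes the proof.
\end{IEEEproof}

Both lower bounds use the following observation. Draw a random parameter $\xi$, and then draw rates $(x_j)$ that are exchangeable given $\xi$. Let $\lambda$ be these rates in sorted order. Given $\xi$ and $\lambda$, Assumption~\ref{ass} holds. So the greedy policy that knows $\xi$ has expected cost at least $\E\,\OPT(\lambda)$. For a policy $\pi$ that does not know $\xi$, Lemma~\ref{lem:transfer}(b), applied given $\xi$, yields
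\begin{equation}\label{eq:bayes}
\sup_\lambda\big(\E_\lambda D^\pi-\OPT(\lambda)\big)\ge c\,\E\int_0^Tg(t)\,dt-C\sqrt n ,
\end{equation}
where $\mu$ is computed given $\xi$. In bounding $g$ from below, we may enlarge $S(t)$ so that $|S(t)|=k(t)$.

\begin{IEEEproof}[Proof of necessity]
If \eqref{eq:crit} fails, then $V\min\{V,L\}^{d-1}\ge cn$ along a subsequence, for some fixed $d\ge1$. If $V\ge cn$ along a further subsequence, apply the lower bound of Theorem~\ref{thm:rate}, proved independently below, with variation $\min\{V,n\}$. It gives an excess of $cn$ using rates below one.

Otherwise $V=o(n)$, and so $\min\{V,L\}\to\infty$. Put
\[
a=\frac{\bar\lambda}{2\alpha},\qquad Q=\Big\lfloor\frac{\min\{V,L\}}{4d}\Big\rfloor,\qquad B=\lfloor V\rfloor .
\]
Then $Q\to\infty$ and $\lceil m/Q^d\rceil/B\to0$.

Let $i_1,\dots,i_d$ be the last $d$ base-$Q$ digits of $i-1$, with $i_1$ the least significant. Give trajectory $i$ the \emph{address} $u=(i_1,i_2+i_1,\dots,i_d+i_1)\bmod Q$. Each address is used at most $\lceil m/Q^d\rceil$ times. Each value of each coordinate is used at most $\lceil m/Q\rceil$ times.

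Divide $[0,T/2)$ into $d$ equal stages of $Q$ equal cells each. In stage $l$, address $u$ has rate $aQ$ in cell $u_l$ and rate zero in the other cells. Divide $[T/2,T]$ into $B$ equal blocks. In block $b$, address $u$ has rate $a(1+\xi_{u,b}/2)$, where the $\xi_{u,b}$ are independent uniform signs. The total rate is at most $2am=\bar\lambda n$, each rate is at most $L$, and $V(\lambda)\le dQ+B/2+1\le V$. Assign the trajectories by a uniform permutation $\sigma$.

Let $A$ be the set of contents requested in every stage. Then $\E|A|\ge cm$, and the address of each member of $A$ can be read from its pattern. Fix $t$ in block $b$. Call $(j,j')$ \emph{eligible} if $j\in S$, $j'\notin S$, and at least one of them is in $A$. There are at least $|A|\min\{k,m-k\}/2$ eligible pairs. By \eqref{eq:idle}, their expected number is at least $cm^2$.

Let $F_{jj'}$ be the event that $j\in S$, $j'\notin S$, and either $j\in A$ with $x_j=a/2$, or $j'\in A$ with $x_{j'}=3a/2$. This event is determined by $\xi$ and the observations, and it implies $x_{j'}\ge x_j$. By \eqref{eq:pairs},
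\[
\E g\ge\frac1m\sum_{j,j'}\E\big[(x_{j'}-x_j)\mathbf 1_{F_{jj'}}\big]\ge\frac am\,\E\,\#\{\text{eligible }(j,j'):x_j=a/2,\ x_{j'}=3a/2\}.
\]

Call an address \emph{quiet} if it has had no request in block $b$ before $t$. The expected number of requests for one address in the block is at most $C\lceil m/Q^d\rceil/B=o(1)$. Hence, in expectation, all but $o(m^2)$ pairs have two distinct quiet addresses.

Now condition on $\sigma$ and the observations. This determines which pairs are eligible. The signs $\xi_{u,b}$ of the quiet addresses remain independent, and each takes either value with probability $1/2+o(1)$. It follows that $\E g(t)\ge cm$. By \eqref{eq:bayes}, the excess is at least $cn$. Since $\OPT(\lambda)\le nT$, no policy is instance-optimal.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rate}: Upper Bound}

We cover the possible average pattern densities by a small net, and treat each net point as an expert.

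For $f$ with values in $[\ell,L]$, let $p_f(h)=e^{-\int f}\prod_{s\in h}f(s)$ be the Poisson density. Define
\[
\omega(h)=\ell^{|h|}e^{-LT},\qquad\|p\|^2=\int\frac{p^2}\omega\,dh .
\]
Every mixture $q$ of these densities satisfies $q\ge\omega$, so $\KL(p\|q)\le\|p-q\|^2$. With $\tilde f=(f-\ell)/\sqrt\ell$, direct integration gives
\[
\langle p_f,p_{f'}\rangle=e^{(L-\ell)T}\exp\langle\tilde f,\tilde f'\rangle_{L^2}.
\]
Thus $\|p_f\|\le C$. If $\varrho$ bounds the $L^2$ norms of all the functions $\tilde f$, then
\begin{equation}\label{eq:lip}
\|p_f-p_{f'}\|^2=C\sum_{l\ge1}\frac{\|\tilde f^{\otimes l}-\tilde f'^{\otimes l}\|_{L^2}^2}{l!}\le C\sum_{l\ge1}\frac{l^2\varrho^{2l-2}}{l!}\|\tilde f-\tilde f'\|_{L^2}^2\le C\|f-f'\|_{L^2}^2 .
\end{equation}

\begin{lemma}\label{lem:net}
Let $V\ge1$, and let $H\ge1$ be an integer. The set of densities $\bar p=m^{-1}\sum_ip_{\lambda_i}$, over demands with rates in $[\ell,L]$ and $V(\lambda)\le V$, contains a $(C/\sqrt H)$-net of size at most $e^{CVH}$.
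\end{lemma}

\begin{IEEEproof}
The nondecreasing functions from $[0,T]$ to $[0,1]$ have a $\delta$-net in $L^2$ of size at most $e^{C/\delta}$ \cite[Theorem 2.7.5]{VW}. Apply this to the two parts of the Jordan decomposition, and clip to $[\ell,L]$. For integers $v\ge1$ and $s\ge0$, we find that the $[\ell,L]$-valued functions of variation at most $v$ have a $2^{-s}$-net of at most $e^{Cv2^s}$ functions with values in $[\ell,L]$.

Let $v_i=1+\lfloor\TV(\lambda_i)\rfloor$. The average of the $v_i$ is at most $2V$. Let $\lambda_i^s$ approximate $\lambda_i$ in the net for $(v_i,s)$. Put $e_i^0=p_{\lambda_i^0}$ and $e_i^s=p_{\lambda_i^s}-p_{\lambda_i^{s-1}}$ for $s\ge1$. By \eqref{eq:lip}, $\|e_i^s\|\le C2^{-s}$. Given $s$, the function $e_i^s$ has a prefix-free description of at most $Cv_i2^s$ bits: write $v_i$ in unary, followed by the indices of the net points.

For each $0\le s\le s_*=\lceil\frac12\log_2H\rceil$, independently draw $H_s=\lceil H2^{-3s/2}\rceil$ uniform indices $i$ and average the corresponding $e_i^s$. Let $\hat p$ be the sum of these averages. Adding the squared bias and the variances,
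\[
\E\|\hat p-\bar p\|^2\le C4^{-s_*}+C\sum_s\frac{4^{-s}}{H_s}\le\frac CH .
\]
The expected description length of $\hat p$ is at most
\[
CV\sum_sH_s2^s\le CV\Big(H\sum_s2^{-s/2}+2^{s_*+1}\Big)\le CVH .
\]
By Markov's inequality, some outcome meets both bounds up to a factor of three. So $e^{CVH}$ balls of radius $C/\sqrt H$, chosen independently of $\lambda$, cover the set. Pick one member of the set from each ball that meets it.
\end{IEEEproof}

For each $q$ in the net, form the rule that lists contents by decreasing $\mu^q$. For the net point closest to the true $\bar p$, the sampling bound gives
\[
\Delta\le\sum_{j=1}^m\E\|\bar p_j-q\|^2\le C\Big(\log n+\frac nH\Big).
\]
By Lemmas~\ref{lem:experts} and~\ref{lem:kl}, a single rule has loss at most $C(\sqrt{n\log n}+n/\sqrt H+\sqrt{nVH})$ on the whole class. Take $H=\lceil\sqrt{n/V}\rceil$, follow this rule, and apply Lemma~\ref{lem:transfer}(a). This proves the upper bound.

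\subsection{Proof of Theorem~\ref{thm:rate}: Lower Bound}

After describing the demand, we proceed in three steps.
\begin{enumerate}
\item The history of a content carries a signal of size $H^{-1/2}$ about its current rate (Lemma~\ref{lem:signal}).
\item No set chosen by the learner captures much of this signal (Lemma~\ref{lem:info}).
\item The learner therefore ranks many pairs in the wrong order.
\end{enumerate}

Put $a=(L+\ell)/2$, $\delta=(L-\ell)/2$, $d=\lceil1/\varepsilon\rceil$, $B=\lfloor V/4\rfloor$ and $T_0=\min\{T,c_0,\alpha-1\}/2$. Let $\Gamma\ge1$ be a constant to be chosen last. Until then, $c$ and $C$ do not depend on it. Choose $Q=2^s$ such that $H=(Q-1)^d$ satisfies
\[
\Gamma\sqrt{n/V}\le H\le3^d\,\Gamma\sqrt{n/V}.
\]
For large $n$, we have $H\le\sqrt n$ and $Q\le1+n^{\varepsilon/2}=o(V)$.

Each content independently draws a uniform \emph{address} $u\in(\mathbb F_2^s\setminus\{0\})^d$ and uniform signs $y_1,\dots,y_d$. Write $y=\prod_ly_l$. Let $\xi_{u,b}$ be independent uniform signs, and let $\xi_b=(\xi_{u,b})_u\in\{\pm1\}^H$.
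\begin{itemize}
\item[-] The \emph{first phase} $[0,T-T_0)$ has $d$ equal stages, each with $Q$ equal cells indexed by $\mathbb F_2^s$. In cell $z$ of stage $l$, the rate is $a+\delta y_l(-1)^{z\cdot u_l}$.
\item[-] The \emph{test phase} $[T-T_0,T]$ has $B$ equal blocks. In block $b$, the rate is $a+\delta y\xi_{u,b}$ during the first half and $a-\delta y\xi_{u,b}$ during the second half.
\end{itemize}
The rates lie in $[\ell,L]$, and $V(\lambda)\le2\alpha\delta(dQ+2B)\le V$. Every rate averages to $a$ over each stage, because $u_l\ne0$, and over each block.

Define $\psi_j\in\mathbb R^H$ by
\[
\psi_j(u)=\E\big[y\,\mathbf 1\{\text{the address is }u\}\mid\text{the first-phase pattern of }j\big].
\]
These vectors are i.i.d., observable, and independent of $\xi$. Let $N_j$ be the total number of requests for $j$, which is Poisson with mean $aT$. The likelihoods of the first-phase pattern under any two choices of address and signs differ by a factor of at most $(L/\ell)^{N_j}$. Hence
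\begin{equation}\label{eq:post}
|\psi_j(u)|\le(L/\ell)^{N_j}/H .
\end{equation}
Fix a time $t$ in the first half of block $b$, and put $Z_j=\langle\psi_j,\xi_b\rangle\in[-1,1]$.

\begin{lemma}\label{lem:signal}
We have $\E|Z_j|\ge c/\sqrt H$. The matrix $G=\sum_j\psi_j\psi_j^\top$ satisfies $\E\|G\|_{\mathrm{op}}\le Cm/H^2$.
\end{lemma}

\begin{IEEEproof}
With probability at least $c$, content $j$ has exactly one request in each stage, say in cells $z_1,\dots,z_d$. Bayes' rule then gives
\[
\psi_j(u)=\frac{(\delta/a)^d}H(-1)^{\sum_lz_l\cdot u_l}.
\]
So $\|\psi_j\|_2\ge c/\sqrt H$, and Khintchine's inequality gives the first claim.

Translate the cells of stage $l$ by $z\in\mathbb F_2^s$. This amounts to replacing $y_l$ by $y_l(-1)^{z\cdot u_l}$. It therefore preserves the law of the pattern and multiplies $\psi_j(u)$ by $(-1)^{z\cdot u_l}$. If $u\ne u'$, some choice of $l$ and $z$ reverses the sign of $\psi_j(u)\psi_j(u')$. Thus $\E G$ is diagonal. By \eqref{eq:post}, its entries are at most $Cm/H^2$. Moreover, in the Frobenius norm,
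\[
\E\|G-\E G\|_F^2\le m\,\E\|\psi_1\|_2^4\le Cm/H^2 .
\]
Since $H\le\sqrt m$, the second claim follows.
\end{IEEEproof}

\begin{lemma}\label{lem:info}
If a set $A$ of contents is determined by the requests before $t$ and independent randomness, then $\E|Z(A)|\le Cm/\sqrt{\Gamma H}$.
\end{lemma}

\begin{IEEEproof}
We first bound the mutual information $I$ between $\xi_b$ and these observations. Let $\mathcal H$ consist of all requests before block $b$ and all $\xi_{b'}$ with $b'<b$. It is independent of $\xi_b$. Define $\psi_j'$ as $\psi_j$, but conditioning on $\mathcal H$. It also satisfies \eqref{eq:post}.

Let $p_\pm$ be the density of a pattern in block $b$ when $y\xi_{u,b}=\pm1$. Put $p=(p_++p_-)/2$ and $\tilde p=(p_+-p_-)/2$. Given $\mathcal H$ and $\xi_b$, the patterns in block $b$ are independent, with densities $p+\langle\psi_j',\xi_b\rangle\tilde p$. We have $|\tilde p|\le p$, and $\tilde p$ vanishes on the empty pattern. So $\int\tilde p^2/p\le aT_0/B$. Bounding the conditional mutual information by the relative entropy to $p^{\otimes m}$,
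\[
I\le\sum_j\E\langle\psi_j',\xi_b\rangle^2\int\frac{\tilde p^2}p=\sum_j\E\|\psi'_j\|_2^2\int\frac{\tilde p^2}p\le\frac{Cm}{HB}\le\frac{CH}{\Gamma^2}.
\]

Now $Z(A)=\langle v,\xi_b\rangle$, where $v=\sum_{j\in A}\psi_j$ is observable and $\|v\|_2^2\le m\|G\|_{\mathrm{op}}$. For fixed $v$ and uniform signs, $\E e^{\gamma|\langle v,\xi_b\rangle|}\le2e^{\gamma^2\|v\|_2^2/2}$. Let $J$ be the relative entropy of the posterior law of $\xi_b$ to the uniform law, so that $\E J=I$. The variational formula for relative entropy, optimized over $\gamma$, gives
\[
\E\big[|Z(A)|\ \big|\ \text{observations}\big]\le\|v\|_2\sqrt{2(J+\log2)}.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:signal} and $H\ge\Gamma$,
\[
\E|Z(A)|\le\frac{Cm}H\sqrt{1+H/\Gamma^2}\le\frac{Cm}{\sqrt{\Gamma H}} .
\]
\end{IEEEproof}

\begin{IEEEproof}[Completion of the proof]
Let $\mathcal C$ be the set of contents with no test-phase request before $t$. Given $\xi$, the contents are independent. For $j\in\mathcal C$, the completed test blocks carry no information about its address and signs. If block $b$ starts at $t_b$, Bayes' rule gives
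\[
\mu_j=a+\delta\,\frac{Z_j-\zeta}{1-\zeta Z_j},\qquad\zeta=\tanh\big(\delta(t-t_b)\big).
\]
This is an increasing function of $Z_j$, with slope at least $\delta(1-\zeta)/(1+\zeta)\ge c$.

Put $A=\mathcal C\cap S(t)$ and $A'=\mathcal C\setminus S(t)$. Except with probability $Ce^{-cn}$, we have $k(t)\ge c_0n$ and at most $nT_0$ test-phase requests. Then $|A|\ge c_0n/2$ and $|A'|\ge(\alpha-1)n/2$. Summing over $j\in A$ and $j'\in A'$,
\begin{align*}
\sum|Z_{j'}-Z_j|&\ge|A|\sum_{j'\in A'}|Z_{j'}|-m|Z(A)|,\\
\sum(Z_{j'}-Z_j)&\ge-m\big(|Z(A)|+|Z(A')|\big).
\end{align*}
The first inequality also holds with $A$ and $A'$ exchanged. Using $2z^+=|z|+z$ in \eqref{eq:pairs}, we get, on this event,
\[
g(t)\ge c\sum_{j\in\mathcal C}|Z_j|-C\big(|Z(A)|+|Z(A')|\big).
\]
Given its rate and its first-phase pattern, each content is in $\mathcal C$ with probability at least $e^{-LT}$. Lemmas~\ref{lem:signal} and~\ref{lem:info} therefore give
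\[
\E g(t)\ge\Big(c-\frac C{\sqrt\Gamma}\Big)\frac m{\sqrt H}-o(1).
\]
Choose $\Gamma$ so that the bracket is at least $c/2$. The times $t$ considered have total length $T_0/2$, so $\E\int g\ge cn^{3/4}V^{1/4}$. The lower bound now follows from \eqref{eq:bayes}.
\end{IEEEproof}

\section{Related Work}\label{sec:related}

The model and the question of the cost of unknown demand come from \cite{MGSS}. So do the ideas of keeping a prefix of a list on the idle servers and of coupling departures. The first phase of POOL is a variant of MYOPIC. Other analyses of placement in loss networks treat stationary demand \cite{TM,LLM}.

For a cache of fixed size and a \emph{known} request law, it is optimal to store the contents of largest stochastic intensity \cite{PNNT,CFP}. The closest result for ephemeral contents is that of Leconte et al.\ \cite{ABT}. Their age-based threshold policy is asymptotically optimal for a shot-noise model with known parameters and known content ages. POOL needs no such model. Our theorems also hold for a cache of fixed size $n$: set $k(t)=n$, in which case the excess cost over the greedy policy equals the loss.

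Learning guarantees for caching include regret bounds for i.i.d.\ requests \cite{Bura}, against the best static cache \cite{PDVI}, and against changing caches \cite{Zhou}. Those benchmarks may depend on the identities of the popular contents. With $O(1)$ requests per content, regret against them can be linear even for constant rates, because first requests cannot be anticipated. Grouping contents by their histories is an established idea, used in PopCaching \cite{Pop} and LHD \cite{LHD}. The regret analysis of \cite{Pop} assumes that similar contexts imply similar popularity. We assume no such relation, and compare with all policies that know the unlabeled demand. Variation budgets are standard in nonstationary optimization \cite{BGZ}.

Competing with an oracle that knows the parameters up to a permutation goes back to Robbins \cite{Rob51}. It underlies instance-optimal estimation of a fixed distribution \cite{OS15,VV16,HNSW}. Han and Niles-Weed \cite{HN} compare permutation mixtures with product laws, more sharply than the elementary argument of Lemma~\ref{lem:kl} does. Several other tools are borrowed. Prefetching through compression is due to Vitter and Krishnan \cite{VK}, and prediction through covering numbers follows Yang and Barron \cite{YB}. Lemma~\ref{lem:net} uses the multiscale form of Maurey's sampling argument for convex hulls (see \cite{CKP}). The information bound in Lemma~\ref{lem:info} follows Russo and Zou \cite{RZ}. To our knowledge, instance optimality for time-varying placement, the criterion \eqref{eq:crit} and the rate $n^{3/4}V^{1/4}$ are new.

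\section{Conclusions}

In the high-dimensional regime, not knowing which content is popular has an unavoidable cost. Not knowing the popularity law or its dynamics adds only a vanishing fraction to that cost, uniformly over $\mathcal D(V,L)$, exactly when \eqref{eq:crit} holds. For subpolynomial variation, a simple list policy achieves this.

Our results count deferrals and not fetches, and POOL may reload many idle servers at a slot boundary. The proved convergence of its ratio is slow. Three questions remain open: whether the upper bounds of Theorems~\ref{thm:iff} and~\ref{thm:rate} can be attained in polynomial time, what the exact excess is for $V=n^{o(1)}$, and what happens when the horizon grows with $n$.

\end{document}
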